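# SHARP HIGH-CONFIDENCE BOUNDS FOR ESTIMATING EFFECTIVE DOSES WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantal response model with a nearly equidistant fixed plan and an arbitrary tolerance distribution on $[0,1]$. We construct an explicit monotone estimator of $ED_{100\lambda}$ which depends on a confidence level $1-\alpha$. As $\alpha\to0$, the $(1-\alpha)$-quantile of its error is at most $4/5+o(1)$ times that of the isotonic maximum likelihood estimator. This holds for all distributions simultaneously, up to a remainder $O(\log^2(1/\alpha)/n)$ for fixed $\lambda$, and no estimator achieves a smaller factor. Over distribution functions with slope at least $c\in(0,1)$, the minimax risk for the whole effective dose curve in the uniform norm is asymptotic to $(\log n/(12c^2n))^{1/3}$. Our estimator attains it without knowing $c$, while the isotonic estimator needs asymptotically at least six times as many subjects. For a prescribed error margin below $1/2$, the large-deviation exponent of the isotonic estimator can be multiplied at all distributions by $1/\max(\lambda,1-\lambda)$, and by no larger number.

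**Keywords:** quantal response, effective dose, isotonic regression, exact minimax constant, large deviations.

**Mathematics Subject Classification:** 62G05, 62G20, 62C20, 62P10.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent tolerances with an unknown distribution function $F$ on $[0,1]$. The $i$th subject receives a non-random dose $u_i$, where $0=u_0<u_1<\dots<u_{n+1}=1$, and only the response $W_i=\chi(X_i\le u_i)$ is recorded. The doses are nearly equidistant (Assumption (P) below). We wish to estimate the effective doses
$$x_\lambda=\min\{x:F(x)\ge\lambda\},\qquad 0<\lambda<1 .$$

For smooth $F$, Dette, Neumeyer and Pilz [2] proposed the DNP-estimator
$$\frac1n\sum_{i=1}^nH_d\Big(\frac{\lambda-F_{nh_r}(i/n)}{h_d}\Big),\tag{1}$$
where $F_{nh_r}$ is a kernel average of the responses and $H_d$ is an integrated kernel. Tikhov [1] studied its asymptotic normality for fixed plans and looked for a modification with a smaller limiting variance at every such $F$. The delta method applied to the variance in [1, Lemma 4.5] returns the variance of (1), so we do not rely on the gain stated in [1, Theorem 4.3]. We take up the question behind it: can a standard estimator of the effective dose be improved at all distributions at once, and by exactly how much?

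We ask this question without smoothness assumptions. The standard estimator is then obtained from the isotonic maximum likelihood estimator of $F$ [3]. It is $\hat x_\lambda=\hat k/n$, where $\hat k$ is the smallest minimizer of
$$S_j=\sum_{i\le j}(W_i-\lambda),\qquad 0\le j\le n .$$
We measure the accuracy of an estimator $T$ by the quantile of its error,
$$q_\alpha(T,F)=\min\{t\ge0:\ \mathbf P_F(|T-x_\lambda|>t)\le\alpha\}.$$

Let $\overline W_{ij}$ be the mean of $W_{i+1},\dots,W_j$. Our estimator is $\tilde x_\lambda=\tilde k/n$, where
$$\tilde k=\min_{0\le i\le n}\ \max_{i\le j\le n}\Big\{i+(j-i)\,H\Big(\frac{\lambda-\overline W_{ij}}{h_{ij}}\Big)\Big\},\qquad h_{ij}=r\sqrt{\frac{\lambda(1-\lambda)}{j-i}} .\tag{2}$$
For $j=i$ the expression in braces equals $i$. The function $H$ and the number $r=r(\alpha)$ are given in Section 2. With $H(u)=\chi(u>0)$, formula (2) gives $\hat k$. Thus (2) smooths an indicator in the response direction, as (1) does, but on every interval of doses and with a bandwidth proportional to the standard error on that interval.

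We prove the following.

- For small $\alpha$, the estimator $\tilde x_\lambda$ reduces the error quantile of $\hat x_\lambda$ by the factor $4/5+o(1)$ at every $F$, up to a remainder of order $\log^2(1/\alpha)/(n\lambda(1-\lambda))$. The constant $4/5$ is the best possible (Theorem 4.1). If $F'(x_\lambda)>0$, the factor is at most $6^{-1/3}\approx0.55$ as $n\to\infty$ and then $\alpha\to0$ (Theorem 4.2).
- With $\alpha=n^{-1/3}/\log n$, the curve $\lambda\mapsto\tilde x_\lambda$ is asymptotically minimax in the uniform norm, with the exact constant, over all $F$ with slope at least $c\in(0,1)$. For $c<1/2$ no other fixed plan does better (Theorem 4.3).
- For a prescribed error margin $t<1/2$, the largest factor by which the error exponent of $\hat x_\lambda$ can be increased at every $F$ is $1/\max(\lambda,1-\lambda)$. For $ED_{50}$ the factor $2$ is attained by a version of (1) with a rectangular kernel (Theorem 4.4).

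The comparisons of quantiles hold to first order in $\log(1/\alpha)$. We make no claim about a particular level such as $\alpha=0.05$.

Let us describe the closest earlier work. Kernel estimators [2, 4] converge faster than $\hat x_\lambda$ for smooth $F$, and centered isotonic regression [5] improves on it in simulations. Banerjee, Durot and Sen [6] showed that averaging isotonic estimators over disjoint subsamples gains accuracy at each regular function, but loses it uniformly as the number of subsamples grows. Procedures that are optimal at each function up to a constant factor were constructed in related shape-restricted problems in [7, 8]; our quantity $N(\rho)$ is a discrete form of their local modulus. The uniform error of Grenander-type estimators and of their inverses was determined for smooth functions in [9].

The use of a deterministic extremal problem to find an exact constant comes from Korostelev [10, 11] and Donoho [12], who treated smoothness classes. Dümbgen [13] used it with multiscale statistics for confidence bands. Estimators tuned to a confidence level appear in [14], and estimators tuned to an error margin in [15]. Section 4.3 uses divergence balls in the manner of Hoeffding [16]. To our knowledge, estimator (2) and the three optimality results above are new.

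## 2. Main assumptions

**Assumption (F).** $F$ is the distribution function of an arbitrary probability measure on $[0,1]$. Atoms and flat parts are allowed.

**Assumption (P).** There is a constant $C_0$ such that $|u_i-i/n|\le C_0/n$ and $|u_{i+1}-i/n|\le C_0/n$ for all $0\le i\le n$.

This is the condition on the plan used in [1].

**Assumptions (H).**

($\mathbf H_1$) $0<\alpha\le0.01$, $\ z=\sqrt{2\log(1/\alpha)}$, $\ r=z+2$ and $R=z+4$. In particular, $z>3$.

($\mathbf H_2$) $H(-u)=1-H(u)$, and
$$H(u)=\frac12+\frac u3\ \ \Big(0\le u\le\frac34\Big),\qquad H(u)=\frac{3+u}5\ \ \Big(\frac34\le u\le1\Big),\qquad H(u)=1\ \ (u>1).$$

These assumptions are in force unless we say otherwise.

**Remark 2.1.** The function $H$ is non-decreasing, and $(\lambda-w)/\sqrt{\lambda(1-\lambda)}$ increases in $\lambda$ for each $w\in[0,1]$. Hence $\lambda\mapsto\tilde x_\lambda$ is non-decreasing, with values in $[0,1]$.

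We put $\sigma^2=\lambda(1-\lambda)$, $p_i=F(u_i)$ and $k=\#\{1\le i\le n:p_i<\lambda\}$. Since $u_k\le x_\lambda\le u_{k+1}$,
$$|x_\lambda-k/n|\le C_0/n.\tag{3}$$
The index $k$ divides the sample into two *sides*. On the right side let $\xi_j=W_{k+j}-\lambda$, $1\le j\le n-k$. On the left side let $\xi_j=\lambda-W_{k+1-j}$, $1\le j\le k$. A statement about a side refers only to the indices that exist on it.

On each side the $\xi_j$ are independent, $|\xi_j|\le1$, and their means $d_j$ satisfy
$$0\le d_1\le d_2\le\dots,\qquad \mathbf E\xi_j^2\le\sigma^2+d_j .$$
We write
$$Y_l=\sum_{j\le l}\xi_j=S_{k\pm l}-S_k,\qquad D_l=\sum_{j\le l}d_j,\qquad Z_l=\frac{Y_l}{\sigma\sqrt l}.$$

For $\rho>0$, let $N(\rho)$ be the largest integer $N\ge0$ such that some side has at least $N$ indices and $\sum_{j\le N}d_j^2\le\rho^2\sigma^2$ on that side. The averages $N^{-1}\sum_{j\le N}d_j^2$ do not decrease, so
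$$N(\rho')\le(\rho'/\rho)^2\,(N(\rho)+1),\qquad\rho'\ge\rho.\tag{4}$$

## 3. Auxiliary results

**Lemma 3.1.** *Let $0<s\le\delta\le1/4$ and $x>0$. On each side, with probability at least $1-e^{-x}$,*
$$Y_l>(1-\delta)D_l-\tfrac12(1+\delta)s\sigma^2l-x/s\qquad\text{for all } l.$$

*Proof.* For $|y|\le1$ we have $e^y\le1+y+\frac12(1+|y|)y^2$. Hence
$$\log\mathbf Ee^{-s\xi_j}\le-sd_j+\tfrac12(1+\delta)s^2(\sigma^2+d_j)\le-(1-\delta)sd_j+\tfrac12(1+\delta)s^2\sigma^2 .$$
So $\exp\{-sY_l+(1-\delta)sD_l-\frac12(1+\delta)s^2\sigma^2l\}$ is a non-negative supermartingale starting at $1$. It reaches $e^x$ with probability at most $e^{-x}$. □

The function $H$ was chosen to satisfy the next two inequalities.

**Lemma 3.2.** *For $y>0$,*
$$H(1-y)\le\tfrac45\max\big\{1-y^2/4,\ \min(1/2,\,y^{-2})\big\},\tag{5}$$
$$H(1-y)\le\tfrac12\,y^{-2/3}.\tag{6}$$

*Proof.* The function $H(1-y)$ equals $(4-y)/5$ on $[0,\frac14]$, $(5-2y)/6$ on $[\frac14,\frac74]$, $(3-y)/5$ on $[\frac74,2]$, and $0$ for $y>2$.

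The inequality $H(1-y)\le(4-y^2)/5$ is clear on $[0,\frac14]$. On $[\frac14,\sqrt2]$ it holds at both endpoints, and hence throughout by concavity. For $y\ge\sqrt2$, (5) follows from $y^2(5-2y)/6\le125/162<4/5$ and $y^2(3-y)\le4$.

The line $(5-2y)/6$ is tangent to the convex function $\frac12y^{-2/3}$ at $y=1$. This function exceeds $1$ on $(0,\frac14]$ and exceeds $1/4$ on $[\frac74,2]$. This proves (6). □

**Lemma 3.3.** *Let $a\le l$ and $\sum_{j\le a}d_j^2\ge V^2$, where $V>0$. Put $y=D_l/(V\sqrt l)$. Then $lH(1-y)\le4a/5$. If $l\ge2a$, then also $y^2\ge l/a$.*

*Proof.* Let $A=d_a$, so that $A\ge V/\sqrt a$. By monotonicity,
$$D_l\ge V^2/A+(l-a)A .$$
The right side is at least $2V\sqrt{l-a}$, which gives $a/l\ge1-y^2/4$. If $l\ge2a$, the right side is non-decreasing in $A\ge V/\sqrt a$. Then $D_l\ge Vl/\sqrt a$, that is, $y^2\ge l/a$. Thus in all cases $a/l\ge\min(1/2,y^{-2})$. Now apply (5). □

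For Section 4.3 we need the divergence
$$\mathcal K(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\in[0,\infty].$$
For vectors, $\mathcal K$ denotes the sum over the coordinates. We shall use the standard inequality
$$\mathbf Q(E)\log\frac1{\mathbf P(E)}\le\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)+\log2,\tag{7}$$
valid for any event $E$.

Let $\hat p$ be the isotonic regression of $(W_1,\dots,W_n)$. On each of its level sets, called blocks, $\hat p$ equals the mean response. Moreover, $\sum(W_i-\hat p_i)g_i\le0$ for every non-decreasing vector $g$ [17, Chapter 1].

**Lemma 3.4.** *For $x\in[0,\infty]$ we have $\mathbf P(\mathcal K(\hat p,p)\ge x)\le(n+1)^{6n^{2/3}}e^{-x}$.*

*Proof.* Let $w$ be a response vector with isotonic regression $q$. Taking $g_i=\operatorname{logit}p_i$, and using continuity when some $p_i$ equals $0$ or $1$, we get
$$\mathbf P_p(w)\le\prod_ip_i^{q_i}(1-p_i)^{1-q_i}=e^{-\mathcal K(q,p)}\,\mathbf P_q(w).$$
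Hence $\mathbf P_p(\hat p=q)\le e^{-\mathcal K(q,p)}$.

We count the blocks as in [18]. At most $n^{2/3}$ blocks are longer than $n^{1/3}$. The other blocks carry distinct fractions with denominators at most $n^{1/3}$, so there are at most $2n^{2/3}$ of them. A block is described by its length and its sum. Therefore $\hat p$ has at most $(n+1)^{6n^{2/3}}$ possible values. □

## 4. Main results

### 4.1. Error quantiles of estimators $\tilde x_\lambda$ and $\hat x_\lambda$

Taking $i=k$ in (2) bounds $\tilde k-k$ by the maximum of $lH(-Z_l/r)$ over the right side. For $i\ge k$ the inner maximum in (2) is at least $k$. For $i=k-l$ the choice $j=k$ gives the value $k-lH(-Z_l/r)$, with $Z_l$ taken on the left side. Hence
$$|\tilde k-k|\le\max_{\text{both sides}}\ \max_l\ l\,H(-Z_l/r).\tag{8}$$

**Lemma 4.1.** *Let $b\ge r^4/\sigma^2$ and $y_l=D_l/(R\sigma\sqrt l)$. Suppose that on both sides*
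$$lH(1-y_l)\le b\quad(b<l\le8b),\qquad\quad y_l^2\ge\frac l{2b}\quad(l>8b).$$
*Then $\mathbf P(|\tilde k-k|>b)\le\alpha$.*

*Proof.* Put $\delta=1/r$ and $r_1=r/(1+\delta)$. Then $r_1>z+1$ and $(1-\delta)R\ge r$. Consider those numbers $L_i=8b(1+\delta)^{-2i}$, $i\ge0$, which exceed $b$. There are at most $1+\log8/(2\log(1+\delta))\le2r$ of them.

For each of them and each side, apply Lemma 3.1 with $x=r_1^2/2$ and $s=r_1/(\sigma\sqrt{L_i})\le\delta$. The total probability of failure is at most
$$4re^{-(z+1)^2/2}=4(z+2)e^{-z-1/2}\alpha\le\alpha .$$
Outside this event, for all these $i$ and all $l$,
$$Z_l>ry_l-\frac{r_1}2\Big((1+\delta)\sqrt{l/L_i}+\sqrt{L_i/l}\Big).$$

If $b<l\le8b$, choose $i$ with $L_{i+1}<l\le L_i$. Then $Z_l>r(y_l-1)$, so $lH(-Z_l/r)\le b$. If $l>8b=L_0$, choose $i=0$. Then $Z_l>2r\sqrt{l/L_0}-r\sqrt{l/L_0}>r$, so $H(-Z_l/r)=0$. The terms of (8) with $l\le b$ are at most $b$. □

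**Lemma 4.2.** *(a) For all $n$, $\lambda$ and $F$,*
$$n\,q_\alpha(\tilde x_\lambda,F)\le\tfrac45N(R)+2r^4/\sigma^2+C_0 .$$

*(b) Let $c>0$ and $b\ge\max\{r^4/\sigma^2,\ \frac12(2n\sigma R/c)^{2/3}\}$. If $D_l\ge cl^2/(2n)$ for $b<l\le8b$ on both sides, then $\mathbf P(|\tilde k-k|>b)\le\alpha$.*

*Proof.* (a) Put $a=N(R)+\lceil2r^4/\sigma^2\rceil$ and $b=4a/5$. For $l\le a$ we have $lH(1-y_l)\le aH(1)=b$. If a side contains an index $l>a$, then $\sum_{j\le a}d_j^2>R^2\sigma^2$ on that side. Lemma 3.3 with $V=R\sigma$ then gives both conditions of Lemma 4.1. It remains to use (3).

(b) For $b<l\le8b$ we have $y_l\ge(l/2b)^{3/2}$, so (6) gives the first condition of Lemma 4.1. The ratio $y_l^2/l$ does not decrease, and it is at least $1/(2b)$ at $l=\lceil2b\rceil$. This gives the second condition. □

Next we show that the error of the isotonic estimator reaches almost the whole of $N(\rho)$.

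**Lemma 4.3.** *For each $\varepsilon\in(0,1/4)$ there is $C_1=C_1(\varepsilon)$ with the following property. Let $\rho\ge1$, and let $N$ be an integer with $C_1\rho^4/\sigma^2\le N\le N(\rho)$. Then there is an event $E$, determined by the $W_i$ with $k-N<i\le k+N$, such that*
$$|\hat k-k|>(1-2\varepsilon)N\ \text{ on } E,\qquad\mathbf P(E)\ge\exp(-\rho^2/2-C_1\rho).$$

*Proof.* We take $C_1$ sufficiently large throughout. Choose a side with at least $N$ indices on which $\sum_{j\le N}d_j^2\le\rho^2\sigma^2$. Put
$$m=\lfloor\varepsilon N\rfloor,\qquad N_1=N-2m,\qquad N_2=N-m,\qquad v=\sigma\sqrt N .$$
Let $\mathbf Q$ be obtained from $\mathbf P$ by setting the first $N_2$ response probabilities on this side equal to $\lambda$.

Define $E$ as the intersection of three independent events.

1. On the other side, $Y_l>-2v$ for all $l\le N$. By Lemma 3.1 with $\delta=1/4$, $s=1/v$ and $x=1$, this has probability at least $1/2$.
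2. On the chosen side, $|Y_l|<2v$ for all $l\le N_1$. By Kolmogorov's inequality, its $\mathbf Q$-probability is at least $3/4$.
3. On the chosen side, $Y_{N_2}-Y_{N_1}<-4v$. Here $m\sigma^2\ge\varepsilon v^2/2\ge\varepsilon C_1/2$, and the Berry–Esseen error is at most $1/(\sigma\sqrt m)$. So its $\mathbf Q$-probability is at least $\frac12\Phi(-4\sqrt{2/\varepsilon})$, where $\Phi$ is the standard normal distribution function.

Thus $\mathbf Q(E)\ge c_1$, where $c_1>0$ depends only on $\varepsilon$. On $E$, the value $Y_{N_2}<-2v$ lies below all $Y_l$ with $0\le l\le N_1$ on both sides. Hence $|\hat k-k|>N_1\ge(1-2\varepsilon)N$.

We have
$$L=\log\frac{d\mathbf Q}{d\mathbf P}=-\sum_{j\le N_2}\log(1+t_j),\qquad t_j=\frac{d_j\xi_j}{\sigma^2}.$$
By monotonicity, $d_j\le\rho\sigma/\sqrt{\varepsilon N}$ for $j\le N_2$, and so $|t_j|\le1/(2\rho)$. Under $\mathbf Q$ the $t_j$ are centered and $\sum\mathbf E_{\mathbf Q}t_j^2\le\rho^2$.

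For $|t|\le1/2$ we have $-\log(1+t)\le-t+t^2/2+|t|^3$ and $|\log(1+t)|\le2|t|$. So under $\mathbf Q$ the variable $L$ has mean at most $\rho^2/2+\rho/2$ and variance at most $4\rho^2$. By Chebyshev's inequality, $\mathbf Q(L>\rho^2/2+C_2\rho)\le c_1/2$ for some $C_2=C_2(\varepsilon)$. Consequently,
$$\mathbf P(E)=\mathbf E_{\mathbf Q}\big(e^{-L}\chi_E\big)\ge\tfrac12c_1\exp(-\rho^2/2-C_2\rho).\qquad\square$$

**Theorem 4.1.** *(a) For each $\varepsilon>0$ there are $\alpha_0=\alpha_0(\varepsilon)>0$ and $C=C(\varepsilon,C_0)$ such that for all $\alpha\le\alpha_0$, all $n$, all $\lambda\in(0,1)$ and all $F$,*
$$q_\alpha(\tilde x_\lambda,F)\le\Big(\frac45+\varepsilon\Big)q_\alpha(\hat x_\lambda,F)+\frac{C\log^2(1/\alpha)}{n\lambda(1-\lambda)} .\tag{9}$$

*(b) For each $\gamma\in(0,4/5)$ there is $\alpha_0>0$ such that for all $\alpha\le\alpha_0$, all $\lambda$ and every sequence of estimators $T_n$, which may depend on $\alpha$,*
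$$\liminf_{n\to\infty}\ \sup_F\big\{q_\alpha(T_n,F)-\gamma\,q_\alpha(\hat x_\lambda,F)\big\}>0 .$$

*Proof.* (a) Fix $\varepsilon\in(0,1/4)$ and put $\rho=z-C_1$. For small $\alpha$ we have $\rho\ge1$ and $\exp(-\rho^2/2-C_1\rho)>\alpha$. Either $N(\rho)<C_1\rho^4/\sigma^2$, or Lemma 4.3 applies with $N=N(\rho)$. In both cases, by (3),
$$N(\rho)\le\frac{n\,q_\alpha(\hat x_\lambda,F)+C_0}{1-2\varepsilon}+\frac{C_1z^4}{\sigma^2}.\tag{10}$$
Combine this with (4) and Lemma 4.2(a). Since $R/\rho\to1$ as $\alpha\to0$, we obtain (9) after renaming $\varepsilon$.

(b) Put $\Delta=2\Phi^{-1}(1-2\alpha)$ and $d=\Delta\sigma/\sqrt n$. Let $F_1$ and $F_2$ be concentrated on $\{0,1\}$, with masses $\lambda+d$ and $\lambda-1/n$ at $0$. Their effective doses are $0$ and $1$.

By the Neyman–Pearson lemma and the central limit theorem, the smallest sum of error probabilities in testing $F_1$ against $F_2$ tends to $2\Phi(-\Delta/2)=4\alpha$. If the two error quantiles of $T_n$ summed to less than $1$, then $T_n$ would give a test with sum of errors at most $2\alpha$. Hence, for large $n$,
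$$q_\alpha(T_n,F_1)+q_\alpha(T_n,F_2)\ge1 .$$

Clearly $q_\alpha(\hat x_\lambda,F_2)\le1$. Under $F_1$ we have $k=0$ and $d_j=d$. Apply Lemma 3.1 with $s=\delta=d/\sigma^2$ and $x=z^2/2$. With probability at least $1-\alpha$, we get $Y_l>0$ for all $l\ge nz^2/((1-3\delta)\Delta^2)$. Therefore
$$\limsup_{n\to\infty}\big\{q_\alpha(\hat x_\lambda,F_1)+q_\alpha(\hat x_\lambda,F_2)\big\}\le1+z^2/\Delta^2 .$$
The right side tends to $5/4$ as $\alpha\to0$, so $\gamma(1+z^2/\Delta^2)<1$ for small $\alpha$. □

**Remark 4.1.** Let $F$ be fixed and continuous at $x_\lambda$. Then $N(\rho)\to\infty$ as $n\to\infty$. By (10), the last term of (9) is negligible for fixed small $\alpha$.

**Remark 4.2.** The proof of (9) uses Assumption (P) only through (3). If errors are measured by $|\tilde k-k|/n$ and $|\hat k-k|/n$, then (9) holds for every plan with distinct doses. In this form it also holds for a random plan, conditionally on distinct doses.

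**Theorem 4.2.** *Let $F$ have a derivative $f\in(0,\infty)$ at $x_\lambda$. Then*
$$\limsup_{n\to\infty}n^{1/3}q_\alpha(\tilde x_\lambda,F)\le\Big(\frac{\sigma^2R^2}{2f^2}\Big)^{1/3},\qquad\limsup_{\alpha\to0}\ \limsup_{n\to\infty}\frac{q_\alpha(\tilde x_\lambda,F)}{q_\alpha(\hat x_\lambda,F)}\le6^{-1/3}.$$

*Proof.* We have $d_j=fj/n+o(n^{-1/3})$ uniformly for $j=O(n^{2/3})$. So for each $c<f$ and large $n$, Lemma 4.2(b) applies with $b=\frac12(2n\sigma R/c)^{2/3}$. This gives the first claim. The same expansion gives $N(\rho)\sim(3n^2\rho^2\sigma^2/f^2)^{1/3}$. The second claim now follows from (10), since $R/\rho\to1$ and $\varepsilon$ is arbitrary. □

### 4.2. Asymptotics for the whole effective dose curve

For $0<c<1$, let $\mathcal F_c$ consist of all $F$ such that $F(y)-F(x)\ge c(y-x)$ for $0\le x\le y\le1$. This class keeps the lower bound on the density from [1] and drops the smoothness. For an estimator $T=(T_\lambda)$ of the curve put
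$$\mathcal R_n(T)=\sup_{F\in\mathcal F_c}\mathbf E_F\sup_{0<\lambda<1}|T_\lambda-x_\lambda|,\qquad\psi_n=\Big(\frac{\log n}{12c^2n}\Big)^{1/3}.$$
In this subsection $\tilde x$ is computed with $\alpha=n^{-1/3}/\log n$, so that $R^2\sim\frac23\log n$.

**Lemma 4.4.** $\limsup_n\mathcal R_n(\tilde x)/\psi_n\le1$.

*Proof.* Fix $0<c'<c$. For $F\in\mathcal F_c$ we have $|F(u)-\lambda|\ge c|u-x_\lambda|$ on $[0,1]$, and hence $d_j\ge c(j-2C_0)/n$. So for large $n$, uniformly in $F$ and $\lambda$,
$$D_l\ge c'l^2/(2n),\qquad l\ge n^{2/3}.\tag{11}$$

Put $M=\lceil n^{1/3}\rceil$ and $b=\frac12(nR/c')^{2/3}$, so that $b/n\sim(c/c')^{2/3}\psi_n$. At the levels $\lambda=i/M$, $0<i<M$, we have $1/(2M)\le\sigma^2\le1/4$. Thus Lemma 4.2(b) applies at all of them, with $c'$ in place of $c$. With probability at least $1-M\alpha=1-o(1)$, the errors at these levels are all at most $(b+C_0)/n$.

Put $x_0=\tilde x_0=0$ and $x_1=\tilde x_1=1$. Both curves are non-decreasing, and $\lambda\mapsto x_\lambda$ is Lipschitz with constant $1/c$. Passing from the grid to all $\lambda$ therefore adds at most $1/(cM)=o(\psi_n)$.

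It remains to bound the error on the exceptional event. By Hoeffding's inequality, with probability at least $1-2n^{-2}$,
$$\Big|\sum_{i<s\le j}(W_s-p_s)\Big|\le\sqrt{2(j-i)\log n}\qquad\text{for all } i<j .$$
Then (11) gives $Z_l>r$ for all $\lambda$ and all $l\ge Cn\psi_n$, with a suitable constant $C$. By (8), the uniform error is $O(\psi_n)$. The error never exceeds $1$, so the exceptional event contributes $O(M\alpha\psi_n+n^{-2})=o(\psi_n)$ to the risk. □

**Lemma 4.5.** *For every sequence of estimators, $\liminf_n\mathcal R_n(T_n)/\psi_n\ge1$. If $c<1/2$, this holds for arbitrary non-random plans of $n$ doses in $[0,1]$, with repetitions allowed.*

*Proof.* Fix $\varepsilon\in(0,1)$, and put $g=2(1-\varepsilon)\psi_n$ and $M=\lfloor n^{1/3}/\log n\rfloor$. Then $Mg\to0$. Call a cell $[v,v+g)\subset[0,1)$ *light* if it contains at most $(1+\varepsilon)ng$ doses. We need disjoint light cells with left endpoints $v_1<\dots<v_M$ and $v_M-v_1\to0$.

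Under Assumption (P), take consecutive cells starting at $v_1=1/2$. For an arbitrary plan and large $n$, at least a fraction $\varepsilon/3$ of the $\lfloor1/g\rfloor$ consecutive cells starting at $0$ are light. Hence some run of at most $\lceil6M/\varepsilon\rceil$ consecutive cells contains $M$ light ones.

Put $F_0(x)=\frac12+c(x-v_1)$. In both cases of the lemma, its values on $[0,1]$ stay away from $0$ and $1$. For $\omega\in\{0,1\}^M$ define
$$F_\omega(x)=F_0(x)+cg\sum_{i=1}^M\chi(x\ge v_i+\omega_ig),\qquad0\le x<1,$$
and $F_\omega(1)=1$. For large $n$ these functions belong to $\mathcal F_c$. At the level $F_0(v_i)+icg$, the effective dose of $F_\omega$ is $v_i+\omega_ig$. Thus an estimator with uniform error below $g/2$ determines $\omega$.

The law of the responses in the $i$th cell depends only on $\omega_i$. The law of the responses outside the cells does not depend on $\omega$. Under the uniform prior, $\omega$ is therefore recovered with probability at most $\prod_i(1-\pi_i)$, where $\pi_i$ is the Bayes error for $\omega_i$.

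Additional observations cannot increase $\pi_i$, so we may assume that the cell contains exactly $\lfloor(1+\varepsilon)ng\rfloor$ doses. At each of them the two possible response probabilities are $\frac12+o(1)$ and differ by $cg$. The log-likelihood ratio in favor of the true value is then a sum of independent terms of size $O(g)$. Its mean is $(1+o(1))\Delta^2/2$ and its variance is $(1+o(1))\Delta^2$, where
$$\Delta^2=4(1+\varepsilon)nc^2g^3=\tfrac83\beta\log n,\qquad\beta=(1+\varepsilon)(1-\varepsilon)^3<1 .$$
By the Berry–Esseen theorem, uniformly in $i$,
$$2\pi_i\ge\Phi\big(-(1+o(1))\Delta/2\big)-O(g)=n^{-\beta/3+o(1)}.$$
Hence $\sum\pi_i\to\infty$, and the Bayes risk is at least $(1-o(1))g/2$. Let $\varepsilon\to0$. □

**Lemma 4.6.** $\liminf_n\mathcal R_n(\hat x)/\psi_n\ge6^{1/3}$.

*Proof.* Let $F(x)=\frac12+c(x-\frac12)$ on $[0,1)$. Consider the levels $F(\frac12+5i\psi_n)$ with $1\le i\le n^{1/3}/\log n$; they tend to $1/2$ uniformly. Fix $\varepsilon\in(0,1/4)$ and put
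$$\rho^2=\tfrac23(1-\varepsilon)\log n,\qquad N=\lfloor(1-\varepsilon)6^{1/3}n\psi_n\rfloor .$$
At each of these levels $\sum_{j\le N}d_j^2\sim\frac16(1-\varepsilon)^3\log n$, while $\rho^2\sigma^2\sim\frac16(1-\varepsilon)\log n$. So Lemma 4.3 applies for large $n$.

The resulting events depend on disjoint sets of responses, and each has probability at least $n^{-(1-\varepsilon)/3-o(1)}$. With probability tending to $1$, at least one of them occurs. The uniform error then exceeds $((1-2\varepsilon)N-C_0)/n$. Let $\varepsilon\to0$. □

Lemmas 4.4–4.6 give the following result.

**Theorem 4.3.** *For each $c\in(0,1)$, as $n\to\infty$,*
$$\inf_T\mathcal R_n(T)\sim\mathcal R_n(\tilde x)\sim\Big(\frac{\log n}{12c^2n}\Big)^{1/3},\qquad\liminf_{n\to\infty}\frac{\mathcal R_n(\hat x)}{\mathcal R_n(\tilde x)}\ge6^{1/3}.$$
*If $c<1/2$, no other sequence of non-random plans has an asymptotically smaller minimax risk.*

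The estimator $\tilde x$ does not depend on $c$. Since $6^{1/3}\psi_{6n}\sim\psi_n$, the isotonic estimator needs asymptotically at least six times as many subjects for the same maximal risk.

### 4.3. Asymptotics for a prescribed error margin

Fix $\lambda$ and a margin $t\in(0,1/2)$. For a sequence of estimators $T=(T_n)$ define the error exponent
$$e(T,F)=\lim_{t'\downarrow t}\ \liminf_{n\to\infty}\Big(-\frac1n\log\mathbf P_F(|T_n-x_\lambda|>t')\Big).$$
The limit in $t'$ removes rounding effects. The estimators in this subsection depend on $t$ and need not be consistent.

Put $\kappa=1/\max(\lambda,1-\lambda)\in(1,2]$ and
$$\Lambda(s)=\log\big(\lambda e^{(1-\lambda)s}+(1-\lambda)e^{-\lambda s}\big).$$
The function $\Lambda$ is convex, and $\Lambda(0)=\Lambda'(0)=0$. To a response probability $p\in(0,1)$ we attach the parameter $\eta=\operatorname{logit}p-\operatorname{logit}\lambda$. Then
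$$\mathcal K(\lambda,p)=\Lambda(\eta),\qquad\mathbf E_pe^{-s(W-\lambda)}=e^{\Lambda(\eta-s)-\Lambda(\eta)}.\tag{12}$$
For $s>0$, the ratio $-\Lambda'(-s)/\Lambda'(s)$ equals $(1-\lambda+\lambda e^s)/(\lambda+(1-\lambda)e^s)$. It lies between $\kappa-1$ and $1/(\kappa-1)$. Integrating, we get
$$\Lambda(-s)\ge(\kappa-1)\Lambda(s),\qquad s\in\mathbf R.\tag{13}$$

We extend each non-decreasing vector $p\in[0,1]^n$, and also the responses, by $0$ for $i\le0$ and by $1$ for $i>n$. With $k(p)=\#\{1\le i\le n:p_i<\lambda\}$, put
$$I_m(p)=\min\Big\{\sum_{j=1}^m\mathcal K(\lambda,p_{k(p)+j}),\ \sum_{j=1}^m\mathcal K(\lambda,p_{k(p)+1-j})\Big\},$$
$$J_{t'}(F)=\min_\pm\int_0^{t'}\mathcal K(\lambda,F(x_\lambda\pm u))\,du,\qquad J(F)=\lim_{t'\downarrow t}J_{t'}(F).$$

**Lemma 4.7.** *For every $F$ we have $e(\hat x_\lambda,F)=J(F)$. Moreover, if $m=\lceil nt+\sqrt n\rceil$ and $p_i=F(u_i)$, then $\liminf_nI_m(p)/n\ge J(F)$.*

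*Proof.* Suppose that $\hat k=k+l$ with $l\ge1$. Then all the sums $\xi_j+\dots+\xi_l$, $j\le l$, are non-positive. This has probability zero if $p_{k+l}=1$. Otherwise, summation by parts gives $\sum_{j\le l}\eta_{k+j}\xi_j\le0$. By (12) and Markov's inequality, this event has probability at most $\exp(-\sum_{j\le l}\mathcal K(\lambda,p_{k+j}))$.

The left side is treated in the same way. Hence $\mathbf P(|\hat k-k|\ge l)\le ne^{-I_l(p)}$, and Fatou's lemma gives $e(\hat x_\lambda,F)\ge J(F)$.

Conversely, let $t<t_1<t_2<t_3$ and $J_{t_3}<\infty$, with the minimum attained, say, on the right. Let $\mathbf Q$ give the probability $\lambda-\varepsilon$ to the first $\lfloor nt_2\rfloor$ responses of that side and leave the others unchanged; on the left we would use $\lambda+\varepsilon$. By Kolmogorov's inequality, $\mathbf Q(|\hat x_\lambda-x_\lambda|>t_1)\to1$. Now (7) gives
$$e(\hat x_\lambda,F)\le\int_0^{t_2}\mathcal K(\lambda-\varepsilon,F(x_\lambda+u))\,du .$$
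On this range $F$ stays away from $0$ and $1$. Letting $\varepsilon\to0$ and then $t_3\downarrow t$, we get $e(\hat x_\lambda,F)\le J(F)$.

For the last claim consider each side separately. If the integrand in $J_{t'}$ is finite at some $u>t$, Fatou's lemma applies. If it is infinite for all $u>t$, then the last term of the corresponding sum in $I_m(p)$ is infinite for large $n$. □

From now on $m=\lceil nt+\sqrt n\rceil$. Call a non-decreasing vector $p\in[0,1]^n$ *plausible* if $\mathcal K(\hat p,p)<\kappa I_m(p)$. Let $x^*_\lambda$ be the midpoint of the smallest and the largest value of $k(p)/n$ over the plausible vectors. If there are none, let $x^*_\lambda=0$.

**Lemma 4.8.** *If $p$ and $p'$ are plausible, then $|k(p)-k(p')|<2m$.*

*Proof.* Suppose that $k(p')-k(p)\ge2m$. Truncation to $[\varepsilon,1-\varepsilon]$ with small $\varepsilon$ preserves plausibility and the value of $k(\cdot)$. So we may assume that the parameters $\eta_i$ of $p$ and $\eta'_i$ of $p'$ are finite. Put
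$$A=\eta_{k(p)+m},\qquad B=-\eta'_{k(p')+1-m}.$$
Both are positive, since plausible vectors have $I_m>0$. Choose $\theta,\theta'>0$ with $\theta+\theta'=1$ and $\theta A=\theta'B$, and denote this common value by $s$.

If two response probabilities have the parameters $x\ge0$ and $-y\le0$, then the $(\theta,\theta')$-weighted sum of the divergences from any $q$ to them is at least
$$G(x,y)=\theta\Lambda(x)+\theta'\Lambda(-y)-\Lambda(\theta x-\theta'y).$$
Indeed, the difference is the divergence from $q$ to the probability with parameter $\theta x-\theta'y$. By convexity of $\Lambda$, the function $G$ is non-decreasing in each variable.

We claim that on $[0,A]\times[0,B]$
$$\Gamma(x,y)=G(x,B)+G(A,y)-\kappa\theta\Lambda(x)-\kappa\theta'\Lambda(-y)\ge0 .$$
Since $\kappa\ge1$, the function $\Gamma$ is concave, so it suffices to check the corners. Put $U=\theta\Lambda(A)\ge\Lambda(s)$ and $V=\theta'\Lambda(-B)\ge\Lambda(-s)$. Then $\Gamma(0,0)\ge0$ and $\Gamma(A,B)=(2-\kappa)(U+V)\ge0$. By (13),
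$$\Gamma(A,0)=(2-\kappa)U+V-\Lambda(s)\ge\Lambda(-s)-(\kappa-1)\Lambda(s)\ge0 .$$
The corner $(0,B)$ is symmetric.

Now pair the indices $i=k(p)+j$ and $i'=k(p')+1-j$ for $1\le j\le m$. These $2m$ indices are distinct, and
$$0\le\eta_i\le A\le\eta_{i'},\qquad0\le-\eta'_{i'}\le B\le-\eta'_i .$$
Summing the inequalities $\Gamma(\eta_i,-\eta'_{i'})\ge0$ over the pairs gives
$$\theta\mathcal K(\hat p,p)+\theta'\mathcal K(\hat p,p')\ge\kappa\theta I_m(p)+\kappa\theta'I_m(p').$$
This contradicts plausibility. □

For $\lambda=1/2$ there is a simpler estimator. Take (1) with a rectangular kernel, $h_r=m/n$ and an indicator in place of $H_d$, and apply it to the extended responses:
$$\bar x=\frac{\bar k}n,\qquad\bar k=\sum_{i=1}^n\chi\Big(\frac1{2m}\sum_{j=i-m+1}^{i+m}W_j<\frac12\Big).$$

**Lemma 4.9.** *If $\lambda=1/2$, then $\mathbf P(|\bar k-k|>m)\le n\,e^{-2I_m(p)}$ for all $n$ and $F$.*

*Proof.* If $|\bar k-k|>m$, then either some $i>k+m$ is counted in $\bar k$, or some $1\le i\le k-m$ is not. By stochastic monotonicity, each of these events has probability at most $\mathbf P(Y_{2m}\le0)$ for the corresponding extended side.

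Consider the right side; the left side is symmetric. If $p_{k+m}=1$, this probability is zero. Otherwise put $A=\eta_{k+m}$. Lowering the last $m$ response probabilities to $p_{k+m}$ can only increase $\mathbf P(Y_{2m}\le0)$. By (12) with $s=A$,
$$\log\mathbf P(Y_{2m}\le0)\le\sum_{j=1}^m\big\{\Lambda(\eta_{k+j}-A)-\Lambda(\eta_{k+j})-\Lambda(A)\big\}\le-2\sum_{j=1}^m\Lambda(\eta_{k+j}).$$
The last step uses that $\Lambda$ is even and that $\Lambda(A-\eta)+\Lambda(\eta)\le\Lambda(A)$ for $0\le\eta\le A$. □

**Theorem 4.4.** *Let $0<\lambda<1$ and $0<t<1/2$. Then*
$$e(x^*_\lambda,F)\ge\frac{e(\hat x_\lambda,F)}{\max(\lambda,1-\lambda)}\qquad\text{for every } F .$$
*For $\lambda=1/2$, also $e(\bar x,F)\ge2\,e(\hat x_{1/2},F)$ for every $F$. If $\kappa'>1/\max(\lambda,1-\lambda)$, no sequence of estimators satisfies $e(T,F)\ge\kappa'e(\hat x_\lambda,F)$ for every $F$.*

*Proof.* If the true vector $p$ is plausible, then $|x^*_\lambda-k/n|<m/n$ by Lemma 4.8. By Lemma 3.4, it fails to be plausible with probability at most $e^{o(n)-\kappa I_m(p)}$. Since $m/n\to t$, the first claim follows from (3) and Lemma 4.7. The second follows in the same way from Lemma 4.9.

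Suppose now that $e(T,F)\ge\kappa'J(F)$ for all $F$. Let $\lambda\ge1/2$, and fix $v\in(2t,1)$ and a small $\varepsilon>0$. Define three distribution functions by their values on the following intervals.

| | $[0,t)$ | $[t,v)$ | $[v,1]$ |
|---|---|---|---|
| $F_1$ | $\lambda$ | $1$ | $1$ |
| $F_2$ | $\varepsilon$ | $\varepsilon$ | $1$ |
| $F_3$ | $\varepsilon$ | $1$ | $1$ |

The effective doses of $F_1$ and $F_2$ are $0$ and $v$. Also $J(F_1)=\infty$ and $J(F_2)=t\,\mathcal K(\lambda,\varepsilon)$.

Take $t'\in(t,v/2)$. We have $e(T,F_1)=\infty$ and $\mathrm{KL}(\mathbf P_{F_3}\|\mathbf P_{F_1})=O(n)$. So (7) gives $\mathbf P_{F_3}(|T_n|>t')\to0$, and hence $\mathbf P_{F_3}(|T_n-v|>t')\to1$. A second application of (7) yields
$$\kappa't\,\mathcal K(\lambda,\varepsilon)\le e(T,F_2)\le(v-t)\log(1/\varepsilon).$$
Letting $\varepsilon\to0$ and $v\downarrow2t$, we obtain $\kappa'\le1/\lambda$.

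For $\lambda<1/2$, use the intervals $[0,v-t)$ and $[v-t,v)$ in the first two columns. Give $F_1$, $F_2$ and $F_3$ the values $(0,\lambda/2)$, $(1-\varepsilon,1-\varepsilon)$ and $(0,1-\varepsilon)$ on them. The effective doses of $F_1$ and $F_2$ are now $v$ and $0$, and the same argument gives $\kappa'\le1/(1-\lambda)$. □
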